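\documentclass[12pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\swapnumbers

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title{Lower bounds for graph clustering with thin position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Johnson's clustering algorithm shifts the vertices of a graph until their ordering is strongly irreducible. We study how many shifts this takes. Over unweighted graphs with at most $N$ vertices and $M$ edges, $N \leq M \leq N^2$, the longest run has length $\Theta(NM)$. If exponentially large weights are allowed, there are graphs of maximum degree six with an initial ordering from which every run is exponentially long, and sparse graphs of unbounded degree in which this holds for $99\%$ of all initial orderings. Finding a strongly irreducible ordering of a weighted graph, by any method, is PLS-complete.
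\end{abstract}

\maketitle

\section{Introduction}

Many clustering algorithms work by descent. They start from an arbitrary arrangement of the data and make small improvements until none is left. To judge such an algorithm, one needs to know what is true of the final arrangement and how long it takes to get there.

Johnson~\cite{johnson} introduced a descent algorithm modeled on thin position for knots and 3-manifolds~\cite{gabai, st}. It lowers the width of a vertex ordering by \textit{shifts} and stops at a \textit{strongly irreducible} ordering, where every local minimum of the width cuts off a \textit{pinch cluster}. He suggests running it from several random initial orderings. The method was developed under the name TILO by Heisterkamp and Johnson~\cite{prc}, and has been extended to tree-shaped layouts~\cite{ttp} and to pseudomanifolds~\cite{huang}. The proof in~\cite{johnson} that the algorithm stops uses only that there are finitely many widths. We know of no earlier polynomial upper bound or superpolynomial lower bound on the number of shifts.

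Much more is known about descent on a single cut. Sch\"affer and Yannakakis~\cite{sy} showed that finding a cut that cannot be enlarged by moving one vertex is complete for the class PLS of local search problems~\cite{jpy}. Every improving sequence for this problem can be exponentially long, even in degree four~\cite{mt, ms}; see~\cite{kv} for a recent result of this kind for valued constraints. These examples need terms that reward separating two vertices, and similarity graphs have none. In fact, with positive weights on $N$ vertices, any set can be led to a local minimum of the boundary size in at most $2N$ improving steps, by first removing vertices and then adding them (compare~\cite{fkw}). One might therefore hope that thin position is also fast, given a good rule for choosing shifts or a random start.

We show that this is true for small weights and false in general. If the weights are positive integers with sum $W$, then no run has more than $2N^2 + 4NW$ shifts, and for unweighted graphs this is the right order for the longest run (Theorem~\ref{smallthm}). With weights of exponential size, there are graphs of maximum degree six and initial orderings from which \textit{every} run has $2^{\Omega(N)}$ shifts (Theorem~\ref{longthm}). There are also graphs with $O(N)$ edges, but unbounded degree, in which a random initial ordering has this property with probability $0.99$ (Theorem~\ref{randomthm}). Finally, no algorithm finds strongly irreducible orderings of weighted graphs in polynomial time unless every problem in PLS can be solved in polynomial time (Theorem~\ref{plsthm}).

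The main construction starts from a graph of Michel and Scott~\cite{ms}, whose weighted paths and threefold recursion we keep. What is new is the removal of their edges of mixed sign. We run three copies of each path out of phase, and keep the copies in step with one heavy triangle, which every ordering has to cut.

Section~\ref{shiftsect} recalls the algorithm and Section~\ref{smallsect} treats small weights. Heavy triangles are studied in Section~\ref{trianglesect} and used for the exponential examples in Sections~\ref{longsect} and~\ref{randomsect}. PLS-completeness is proved in Section~\ref{plssect}.

\section{Shifts}
\label{shiftsect}

Throughout, $G = (V,E)$ is a simple graph on $N$ vertices with positive integer edge weights. We write $a(x,y)$ for the weight of the edge $xy$, or zero if there is none. For $A \subset V$, let $|\partial A|$ be the total weight of the edges leaving $A$. The \textit{slope} $s_A(v)$ is the weight from $v$ to $V \setminus A$ minus the weight from $v$ to $A$. It can only decrease as $A$ grows.

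To \textit{flip} a vertex is to move it into or out of $A$. The \textit{gain} $\gamma_A(v)$ is the amount by which this lowers $|\partial A|$, so it equals $s_A(v)$ for $v \in A$ and $-s_A(v)$ for $v \notin A$. To \textit{swap} $x \in A$ and $y \notin A$ is to flip both. This lowers $|\partial A|$ by $\gamma_A(x) + \gamma_A(y) - 2a(x,y)$.

An ordering $v_1,\dots,v_N$ of $V$ has \textit{level sets} $A_i = \{v_1,\dots,v_i\}$, and we put $b_i = |\partial A_i|$. The \textit{step} of $v_i$ is $b_i - b_{i-1} = s_{A_i}(v_i)$. A \textit{maximal flat} is an interval $[i,j]$ with $b_{i-1} < b_i = \cdots = b_j > b_{j+1}$. The following restates \cite[Definition 2 and Lemma 3]{johnson}.

\begin{Def}
\label{shiftdef}
Let $[i,j]$ be a maximal flat, let $k \leq i$, and assume that none of $v_k,\dots,v_i$ has negative step. Put $x = v_k$ and $y = v_{i+1}$. If
$$\gamma_{A_i}(x) > 0 \quad\text{and}\quad \gamma_{A_i}(x) + \gamma_{A_i}(y) - 2a(x,y) > 0$$
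then moving $x$ to the place just after $y$ is a \textit{forward shift}. A \textit{backward shift} is a forward shift of the reversed ordering. An ordering that admits no shift is \textit{strongly irreducible}, and a \textit{run} is a sequence of shifts that ends at such an ordering.
\end{Def}

Here $\gamma_{A_i}(y) = b_i - b_{i+1} \geq 0$. The \textit{width} of an ordering is the list of the $b_i$ in non-increasing order, and Johnson proves that each shift lowers it lexicographically. We will use one simple source of shifts.

\begin{Lem}
\label{slidelem}
Suppose that $k < e$, that $\gamma_{A_e}(v_k) > 0$, and that one of $v_{k+1},\dots,v_e$ has negative step. Then some forward shift moves $v_k$ to a position at most $e$, past at most one vertex of negative step.
\end{Lem}

\begin{proof}
The step of $x = v_k$ is at least $s_{A_e}(x) > 0$. Let $v_{j+1}$ be the first later vertex with negative step. Then $j$ ends a maximal flat $[i,j]$ with $k \leq i < e$, and
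$$s_{A_i}(x) - 2a(x,v_{i+1}) = s_{A_{i+1}}(x) \geq s_{A_e}(x) > 0.$$
Both inequalities of Definition~\ref{shiftdef} follow.
\end{proof}

\begin{Coro}
\label{peakcoro}
Let $[i,j]$ be a maximal flat of a strongly irreducible ordering. Every $x \in A_i$ with $\gamma_{A_i}(x) > 0$ satisfies
$$2a(x,v_{i+1}) \geq \gamma_{A_i}(x) + \gamma_{A_i}(v_{i+1}).$$
\end{Coro}

\begin{proof}
By Lemma~\ref{slidelem} there is no negative step from $x$ up to $v_i$. So if the inequality failed, $x$ could be shifted.
\end{proof}

\section{Small weights}
\label{smallsect}

A lexicographic width can take exponentially many values even when there are no weights. To count shifts we use instead the sum of the positive steps.

\begin{Thm}
\label{smallthm}
If the edge weights of $G$ sum to $W$, every run has at most $2N^2 + 4NW$ shifts. Conversely, for $18 \leq N \leq M \leq N^2$ there is an unweighted graph with at most $N$ vertices and at most $M$ edges that has a run of $\Omega(NM)$ shifts.
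\end{Thm}

\begin{proof}
Let $\Phi$ be the sum of the positive steps, an integer between $0$ and $W$. The \textit{sign} of a vertex will be the sign $1$, $0$ or $-1$ of its step. Let $I \leq N^2/2$ count the pairs of vertices in which the earlier one has strictly larger sign. Reversing the ordering preserves $\Phi$ and $I$, so it is enough to examine a forward shift.

In the notation of Definition~\ref{shiftdef}, put $\alpha = s_{A_i}(x) > 0$, $\beta = s_{A_i}(y) \leq 0$ and $w = a(x,y)$, so that $\beta + 2w < \alpha$. Each vertex $v$ between $x$ and $y$ has non-negative step, and this step grows by $2a(x,v)$. The old step of $x$ is $\alpha$ plus the sum of these increases. The new steps of $x$ and $y$ are $\alpha - 2w$ and $\beta + 2w$, and no other step changes. Hence $\Phi$ changes by
$$\max\{0,\ \alpha - 2w,\ \beta + 2w,\ \alpha + \beta\} - \alpha \leq 0.$$
Equality requires $w = 0$ or $\beta = 0$. In both cases $x$ keeps its sign, and $y$ can change sign only if its sign was zero.

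Thus every sign change either affects $x$ or $y$ in a shift that lowers $\Phi$, or turns a zero sign into a non-zero one. In a run there are at most $2W$ changes of the first kind, and so at most $N + 2W$ of the second. If signs are left as they were, moving $x$ past $y$ lowers $I$ by at least one. Each sign change then raises $I$ by at most $N$. The number of shifts is therefore at most $N^2/2 + N(N + 4W)$.

For the lower bound we start with a quadratic sequence of flips, of a kind known from~\cite{kw, fkw}. Let $r$ be the largest odd integer at most $N/6$ and let $q = \min\{r, \lfloor M/(2r) \rfloor\}$. Take vertices $d_1,\dots,d_r$ and sets $P$, $Q$, $Y$ of sizes $q$, $q$, $q-1$. Join $d_i$ to all of $Y \cup Q$ for odd $i$ and to all of $Y \cup P$ for even $i$. Starting from $S = P \cup Y \cup \{d_1,d_3,\dots,d_r\}$, flip $d_1$, then all of $Y$, then $d_2$, then all of $Y$, and so on. Each of these $rq$ flips has gain one.

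Now add $r$ isolated edges. The graph has at most $6r \leq N$ vertices and $2rq \leq M$ edges. List $S$ first, then one end of each new edge, then their other ends, then the remaining vertices. Suppose the next flip removes $x$ from $S$. By Lemma~\ref{slidelem} we can shift $x$ repeatedly until it lies just after the new edges. Their second ends have step $-1$, so this takes at least $r$ shifts, and it produces an ordering of the same form for $S \setminus \{x\}$. Flips into $S$ are realized by backward shifts in the same way. In all we make at least $r^2 q = \Omega(NM)$ shifts.
\end{proof}

\section{Heavy triangles}
\label{trianglesect}

Call a triangle $T$ in $G$ \textit{heavy} if its three edges have the same weight, and this is at least twice the total weight of all the other edges that meet $T$. A set $A$ \textit{splits} $T$ if it contains one or two of its vertices. The vertex of $T$ that is then separated from the other two is the \textit{lone} vertex $z^*$. We use heaviness in two ways. If $A$ does not split $T$, every vertex of $T$ has negative gain. If $A$ splits $T$, then
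\begin{equation}
\label{heavyeq}
\gamma_A(z^*) > 2a(z^*,v) \quad\text{for all } v \notin T.
\end{equation}
We will follow only the level sets that split $T$.

\begin{Def}
\label{movedef}
Let $A$ split $T$. A vertex is \textit{active} if it is not the lone vertex and its gain is non-negative. A \textit{move} is either a flip of an active vertex, or a swap of two vertices of non-negative gain whose result splits $T$ and has strictly smaller boundary. The set $A$ is \textit{loose} if every active $z \in T$ satisfies the following:
\begin{enumerate}
\item[(a)] $\gamma_A(z) > 0$, and $2a(v,z) \leq \gamma_A(z)$ for each $v \notin T$ of positive gain.
\item[(b)] Some vertex outside $T$ has positive gain, or swapping $z$ with the lone vertex lowers the boundary.
\end{enumerate}
\end{Def}

A swap that is a move involves either two active vertices, or the lone vertex and an active vertex of $T$. All of these notions are unchanged when $A$ is replaced by its complement.

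\begin{Lem}
\label{movelem}
After a shift, each level set that splits $T$ is either an old level set or is obtained by one move from an old level set that splits $T$.
\end{Lem}

\begin{proof}
By symmetry we may take a forward shift. Its new level sets are $A_\ell \setminus \{x\}$ for $k < \ell \leq i$, and the result of swapping $x$ and $y$ in $A_i$. In each case the flipped vertices have non-negative gain at the old set, since $\gamma_{A_\ell}(x) \geq \gamma_{A_i}(x) > 0$. If the old set does not split $T$, they lie outside $T$ and the new set does not split $T$ either. If both sets split $T$, then a vertex flipped on its own is not the lone vertex, and the swap lowers the boundary by the definition of a shift.
\end{proof}

\begin{Lem}
\label{looselem}
If every level set that splits $T$ is loose, then the ordering is not strongly irreducible.
\end{Lem}

\begin{proof}
Suppose that it is. The first vertex of $T$ has positive step and the last has negative step, so there is a maximal flat $[i,j]$ whose level sets split $T$. Either $|A_i \cap T| = 1$ or $|A_j \cap T| = 2$. After reversing the ordering if necessary, $A = A_i$ meets $T$ only in the lone vertex $z^*$.

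Apply Corollary~\ref{peakcoro} to $z^*$. By~\eqref{heavyeq}, the vertex $z = v_{i+1}$ lies in $T$. It is active, and swapping it with $z^*$ does not lower the boundary. By (a) its gain is positive, so $j = i$. By (a) and Corollary~\ref{peakcoro}, no vertex of $A \setminus T$ has positive gain. Since $v_i$ does have positive gain, $v_i = z^*$.

Corollary~\ref{peakcoro} for the reversed ordering now gives $2a(v,z^*) \geq \gamma_A(z^*)$ for every $v \notin A$ of positive gain, so every such $v$ lies in $T$. Both alternatives in (b) therefore fail.
\end{proof}

\begin{Coro}
\label{agecoro}
Let $\mathcal{F}$ be a family of loose sets, each carrying an integer age less than $\Lambda$. Suppose every move from a member of age $\tau < \Lambda - 2$ gives a member of age at most $\tau + 2$. If the level sets of an ordering that split $T$ are all members of age at most $5$, then every run from this ordering has at least $(\Lambda - 5)/2$ shifts.
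\end{Coro}

\begin{proof}
Let $5 + 2r < \Lambda$. By Lemma~\ref{movelem} and induction, after $r$ shifts the level sets that split $T$ are members of age at most $5 + 2r$. By Lemma~\ref{looselem}, the run is not over.
\end{proof}

\section{Long runs}
\label{longsect}

\begin{Thm}
\label{longthm}
For each $n \geq 2$ there is a connected graph $G_n$ with $24n + 9$ vertices, maximum degree six and weights at most $8^{n+1}$, and an ordering of $G_n$ from which every run has at least $(3^n - 5)/2$ shifts.
\end{Thm}

We first build the graph. In the names of its vertices, the first subscript is an integer read modulo three. Stage $0$ consists of three edges $x^0_t y^0_t$ of weight $7$. For $1 \leq \ell \leq n$, stage $\ell$ consists of three paths
$$x^\ell_t,\ p^\ell_{t,0},\ g^\ell_{t,0},\ p^\ell_{t,1},\ g^\ell_{t,1},\ p^\ell_{t,2},\ g^\ell_{t,2},\ y^\ell_t$$
whose edge weights are, as in~\cite{ms}, $8^\ell$ times $7,5,5,3,3,1,1$. For all $t$ and $j \in \{0,1,2\}$, join $p^\ell_{t,j}$ to $x^{\ell-1}_{2j}$ with weight $8^\ell$, and join $g^\ell_{t,j}$ to $y^{\ell-1}_{2j}$ with weight $1$. Attach a leaf $u_t$ to $x^n_t$ with weight $8^{n+1}$. Finally, write $z_t = y^0_t$ and make $T = \{z_0,z_1,z_2\}$ a heavy triangle with edges of weight $60$. The vertices of $T$ have degree six, and all the others have degree at most four.

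Give each vertex outside $T$ either one or three \textit{voters}:
\begin{itemize}
\item The voter of $p^\ell_{t,j}$ or of $y^\ell_t$ is its predecessor on its path.
\item The vertices $x^n_t$ and $u_t$ are each other's voters.
\item The voters of $x^{\ell-1}_{2j}$ are the three vertices $p^\ell_{t,j}$.
\item The voters of $g^\ell_{t,j}$ are its three neighbors.
\end{itemize}
Comparing weights shows that the gain of such a vertex is never zero, and is positive exactly when most of its voters are on the other side.

Next we give each vertex a set of \textit{times}, by letting $t$ range over its residue class in the following table.
$$\begin{array}{c|c|c|c|c}
x^\ell_t & p^\ell_{t,j} & g^\ell_{t,j} & y^\ell_t & u_t \\ \hline
3^\ell t & 3^{\ell-1}(3t+2j) & 3^{\ell-1}(3t+2j+2) & 3^\ell(t+2) & 3^n t
\end{array}$$
The times of a vertex form an arithmetic progression whose difference is odd and at least three. Let the \textit{round} $R_\tau$ be the set of vertices that have $\tau$ as a time, and let $S_\tau$ be the set of vertices whose last time up to and including $\tau$ is even. We call the inside of a set its side $+$ and the outside its side $-$. Then $S_\tau$ is obtained from $S_{\tau-1}$ by flipping all of $R_\tau$, to side $(-1)^\tau$.

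Let $0 < \tau < 3^n$, and let $3^{k-1}$ be the largest power of three dividing $\tau$. The numbers $3t + 2j$ cover each residue modulo nine once, so $R_\tau$ has exactly one vertex of each of the types
$$y^0,\ g^1,\ y^1,\ \dots,\ y^{k-1},\ g^k,\ p^k,\ x^{k-1},\ \dots,\ x^1,\ p^1,\ x^0.$$
The table shows that in this order they form a path, from $z_{\tau-2}$ to $x^0_\tau$. We always flip a round in this order. Notice also the following.
\begin{enumerate}
\item[$(*)$] For fixed $\ell$ and $j$, the three vertices $p^\ell_{t,j}$ flip in rotation, in alternating directions. So exactly two of them are on the side of the one that flipped last. The same holds for the three vertices $g^\ell_{t,j}$.
\end{enumerate}

\begin{Def}
For $4 \leq \tau < 3^n$, a \textit{state of age $\tau$} is a set obtained from $S_{\tau-2}$ by flipping non-empty initial segments of $R_{\tau-1}$ and of $R_\tau$. A round is \textit{complete} if all of it has been flipped. Rounds before $R_{\tau-1}$ count as complete, and we require $R_3$ and $R_4$ to be complete.
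\end{Def}

In particular, $S_4$ is the only state of age $4$.

\begin{Lem}
\label{statelem}
In a state of age $\tau$, the lone vertex is $z_\tau$ and no gain is zero. The active vertices are the first unflipped vertices of $R_{\tau-1}$ and $R_\tau$, where these exist, together with $z_{\tau-1}$ if $R_{\tau-1}$ is complete. In that case $z_{\tau-1}$ has gain $6$, and swapping it with $z_\tau$ lowers the boundary by $12$ if $R_\tau$ is complete and raises it by $2$ otherwise.
\end{Lem}

\begin{proof}
First consider a set $B$ obtained from $S_{\rho-1}$ by flipping an initial segment of a single round $R_\rho$, where $0 < \rho < 3^n$. We claim that a vertex $v \notin T$ is outvoted in $B$ exactly when it is the next vertex of $R_\rho$.

If $v$ has one voter, the two have the same times, and if they occur in $R_\rho$ then the voter comes immediately before $v$. If $v = x^{\ell-1}_{2j}$, its times are those of its three voters together, and it comes immediately after the voter that flips, so the claim follows from $(*)$.

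If $v = g^\ell_{t,j}$, put $h = 3^{\ell-1}$ and $m = 3t + 2j$. The predecessor of $v$ flips at time $hm$. At that moment $v$ and its successor were last flipped at time $h(m-7)$, and the third voter $y^{\ell-1}_m$ at time $h(m-1)$, so these three vertices are on the same side. They stay there until round $h(m+2)$, in which $y^{\ell-1}_m$, $v$ and the successor flip consecutively. From then until time $h(m+9)$, the vertex $v$ agrees with both of its neighbors on the path. This proves the claim.

Now take a state $A$ and a vertex $v \notin T$. If at most one of $R_{\tau-1}$ and $R_\tau$ contains $v$ or a voter of $v$, then $A$ agrees on these vertices with a set $B$ as above. Otherwise the times of $v$ and its voters include two consecutive integers. This happens only for $v = g^1_{t,j}$, where the times are congruent to $m$, $m+2$, $m+5$ or $m+8$ modulo nine, and then $\tau \equiv m$. The only vertex of $R_{\tau-1}$ involved is the voter in $T$. It is the first vertex of its round, so it has been flipped, and the claim applies with $\rho = \tau$. This settles the vertices outside $T$.

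Let $\varepsilon = (-1)^\tau$. The vertices $z_{\tau-1}$, $z_\tau$, $z_{\tau-2}$ were last flipped in rounds $\tau-2$, $\tau-1$, $\tau$, so they lie on sides $\varepsilon$, $-\varepsilon$, $\varepsilon$. Thus $z_\tau$ is lone. For the other two the edges of $T$ cancel, and the sign of the gain is decided by the edge of weight $7$. The vertex $x^0_{\tau-2}$ is on side $\varepsilon$, while $x^0_{\tau-1}$ is on side $-\varepsilon$ exactly when $R_{\tau-1}$ is complete. This gives the list of active vertices.

Suppose $R_{\tau-1}$ is complete. By $(*)$, each of $z_{\tau-1}$ and $z_\tau$ has exactly two of its three neighbors of type $g^1$ on its own side. Not counting the edges of $T$, the gain of $z_{\tau-1}$ is therefore $7 - 1$, and that of $z_\tau$ is $7 - 1$ or $-7 - 1$ according to whether $R_\tau$ is complete. Two edges of $T$ are cut both before and after the swap, so these gains add.
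\end{proof}

\begin{proof}[Proof of Theorem~\ref{longthm}]
We apply Corollary~\ref{agecoro} to the states, with $\Lambda = 3^n$. By Lemma~\ref{statelem}, flipping an active vertex either extends one of the two segments, or starts $R_{\tau+1}$ when $R_{\tau-1}$ is complete. Flipping two active vertices does two of these things. A swap within $T$ is a move only when both rounds are complete, and it then starts $R_{\tau+1}$ and $R_{\tau+2}$. So for $\tau < \Lambda - 2$ a move gives a state of age at most $\tau + 2$.

Every state is loose. Indeed, if $z_{\tau-1}$ is active then its gain is $6$, the vertex $x^0_{\tau-1}$ is not active, and the other edges from $z_{\tau-1}$ out of $T$ have weight one. This gives (a). Either $R_\tau$ has a next vertex or the swap lowers the boundary, which gives (b).

We have $S_4 \cap T = \{z_0,z_2\}$. List $S_4 \setminus T$ first, then $z_2, z_0, z_1$, then the remaining vertices. The level sets that split $T$ are $S_4 \setminus \{z_0\}$ and $S_4$, which are states of ages $5$ and $4$.
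\end{proof}

\section{Random orderings}
\label{randomsect}

The ordering in Theorem~\ref{longthm} is very special, and one could hope to avoid such orderings by starting at random. We now enlarge $G_n$ so that the algorithm has to assemble a state by itself.

\begin{Thm}
\label{randomthm}
There is a constant $\delta > 0$ such that for all $n \geq 3$ and $m \geq 1$ there is a connected graph with $N = m(24n + 21)$ vertices, $O(N)$ edges and weights $2^{O(n)}$ that has the following property. With probability at least $1 - e^{-\delta m}$, every run from a uniformly random initial ordering has at least $(3^n - 5)/2$ shifts.
\end{Thm}

A large constant $m$ gives $2^{\Omega(N)}$ shifts with probability $0.99$. Taking $m = n$ gives $2^{\Omega(\sqrt N)}$ shifts with probability $1 - 2^{-\Omega(\sqrt N)}$, so that even the best of polynomially many restarts is slow. Our $\delta$ is very small, and we have not tried to improve it.

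Let $D = T \cup R_5 \cup R_6$, a set of $13$ vertices. Divide the other vertices of $G_n$ into $F^+ = S_4 \setminus D$ and $F^- = V(G_n) \setminus (S_4 \cup D)$. Double the weight of every edge that is not an edge of $T$. Let $\nu = |V(G_n)|$, let $K$ be the sum of the doubled weights plus $\nu$, and let $K' = 3K\nu$. Add two vertices $\alpha^+$ and $\alpha^-$, called \textit{anchors}.

\begin{Def}
A \textit{lock} with side $\varepsilon$, \textit{guarded set} $Z$ and \textit{key set} $C$ consists of two new vertices, a \textit{latch} and a \textit{bolt}, joined with weight $K'$. The latch is joined to $\alpha^{-\varepsilon}$ with weight $K' - |C| + 1$ and to each key with weight $1$. Each vertex of $Z$ is joined to the bolt and to $\alpha^\varepsilon$, both with weight $K$. The lock is \textit{closed} if latch and bolt are on side $\varepsilon$, \textit{ajar} if only the bolt is, and \textit{open} if neither is. While it is closed or ajar, the vertices of $Z$ are \textit{held}.
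\end{Def}

Add the following four locks.
$$\begin{array}{c|c|c|c}
\text{lock} & \text{side} & \text{guarded set} & \text{key set} \\ \hline
1 & - & \{z_1\} & F^+ \\
2 & + & \{z_2\} & F^- \\
3 & + & F^+ & \{z_2\} \\
4 & - & F^- & \{z_0,z_1\}
\end{array}$$
Attach a leaf to each anchor, by an edge with twice the total weight of the anchor's other edges, and raise the weights on $T$ until it is heavy again. Call the result $G'_n$.

Assume that each $\alpha^\varepsilon$ and its leaf are on side $\varepsilon$, so that none of these four vertices is active. A bolt is active exactly when it is separated from its latch. While the bolt is on side $\varepsilon$, moving the latch from side $\varepsilon$ to side $-\varepsilon$ has gain $1 - 2c$, where $c$ counts the keys on side $\varepsilon$. So the latch of a closed lock is active exactly when all the keys are on side $-\varepsilon$. In an open lock neither vertex is active. In a lock that is ajar the two gains sum to at most $2|C| + K' + K|Z| < 2K'$, so swapping latch and bolt is not a move. Finally, the two edges of weight $K$ at a guarded vertex cancel if the lock is open. Otherwise they pull it to side $\varepsilon$, and outweigh all its other edges apart from those of $T$.

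A state is reached from $S_4$ by flipping $R_5, R_6, \dots$ in whole or in part. We say that it has \textit{used} the vertices flipped along the way.

\begin{Def}
\label{gooddef}
A set $A \subset V(G'_n)$ is \textit{good of age $\tau$} if the anchors and their leaves are placed as above, each lock is closed, ajar or open, and there is a state $\bar A$ of age $\tau$ with the following properties. An \textit{error} means a vertex of $G_n$ on which $A$ and $\bar A$ differ.
\begin{enumerate}
\item[(i)] The state $\bar A$ has not used any held vertex.
\item[(ii)] No error lies in $D$ or is adjacent to $D$.
\item[(iii)] If there is an error in $F^+$, locks $1$, $3$, $4$ are closed. If there is an error in $F^-$, locks $2$, $3$, $4$ are closed.
\end{enumerate}
\end{Def}

\begin{Lem}
\label{goodlem}
Every good set is loose. A move from a good set of age $\tau < 3^n - 2$ gives a good set of age at most $\tau + 2$.
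\end{Lem}

\begin{proof}
At ages $4,5,6,7,8$, the set $A \cap T$ is respectively
$$\{z_0,z_2\},\quad \{z_2\},\quad \{z_1,z_2\},\quad \{z_1\},\quad \{z_0,z_1\}.$$
The rounds $R_6$ and $R_7$ begin with $z_1$ and $z_2$. So by (i), if lock $1$ or lock $2$ is not open then $\tau \leq 6$, and $\bar A$ agrees with $S_4$ outside $D$. In particular this is so whenever there is an error.

We first find the active vertices in $G_n$. By (i), $\bar A$ puts each held vertex on the side of its lock. So a held vertex is active exactly when it is an error, and by (iii) all errors are held. If there is an error, the vertices that are not held lie in $D$. By (ii), then, a vertex that is not held is never adjacent to an error. Unless it is lone, its gain differs by at most one from twice its gain at $\bar A$ in $G_n$, since it is a key of at most one lock. Thus the active vertices of $G_n$ are the errors, and the vertices that are active at $\bar A$ and not held. All active vertices have positive gain.

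In the same way, consider swapping an active $z \in T$ with the lone vertex. If the lone vertex is held, this raises the boundary. If not, it lowers the boundary by at least $22$ when $R_\tau$ is complete, and raises it by at least $2$ otherwise.

Now consider a move. Flipping an error removes that error. All other flips in $G_n$ involve no held vertex, and making them in $\bar A$ as well gives a state of age at most $\tau + 2$. So no error is created, and since open locks stay open, (i) and (ii) are preserved. A lock that is ajar may become closed or open, which is harmless. It remains to check (iii) when a closed lock becomes ajar. If there is an error in $F^+$, it is a key of lock $1$ on side $-$, so that latch is not active. The same argument applies to $F^-$ and lock $2$. If there is any error, then $\tau \leq 6$ and the list above shows that the latches of locks $3$ and $4$ are not active. Hence the new set is good.

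To see that $A$ is loose, let $z \in T$ be active. Then $z = z_{\tau-1}$, the round $R_{\tau-1}$ is complete, $z$ is not held, and $\gamma_A(z) \geq 11$. An edge of weight more than $2$ from $z$ out of $T$ leads to $x^0_{\tau-1}$, to an anchor, or to the bolt of an open lock. None of these is active, which gives (a).

For (b), assume that no vertex outside $T$ is active. Then there are no errors and no lock is ajar. If lock $1$ or $2$ were closed, $A$ would agree with $S_4$ on $F^+ \cup F^-$ and that latch would be active. So both are open and the lone vertex is not held. It suffices to show that $R_\tau$ is complete.

If it is not, its next vertex $v$ must be held by lock $3$ or $4$. Then $v \notin D$, so $\tau \geq 7$. The second vertices of $R_7$ and $R_8$ have times $7 + 9\mathbb{Z}$ and $8 + 9\mathbb{Z}$, so they lie in $F^+$ and $F^-$ respectively. If lock $3$ is closed, then $R_7$ is not complete by (i). As $R_{\tau-1}$ is complete, $\tau = 7$, and the latch of lock $3$ is active, contrary to our assumption. So $v$ is held by lock $4$, and likewise $\tau \leq 8$. Since $v$ lies outside $A$ and is next to flip, $\tau$ is even. Then $\tau = 8$ and the latch of lock $4$ is active, again a contradiction.
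\end{proof}

\begin{proof}[Proof of Theorem~\ref{randomthm}]
Take $m$ copies of $G'_n$ and join their anchors $\alpha^+$ in a path with edges of weight one. Fix a copy, with its triangle $T$, and call a vertex set of the whole graph good if it meets this copy in a good set. The new edges do not make an anchor active and affect no other gain in the copy. A move that involves a vertex outside the copy flips at most one vertex inside it, and that vertex is active. So Lemma~\ref{goodlem} remains true in the whole graph.

Let $B$ consist of $D$, its neighbors in $G_n$, and the twelve vertices that were added to $G_n$. Then $|B| \leq 13 \cdot 7 + 12 = 103$. Fix an order on $B$ as follows. First come the vertices of $B \cap S_4$ outside $T$, the anchor $\alpha^+$ and its leaf, and the latches and bolts of locks $2$ and $3$. Next come $z_2, z_0, z_1$, and then the rest of $B$.

Suppose the initial ordering induces this order on $B$. Wherever the other vertices may be, each level set that splits $T$ is then good, with all locks closed and with $\bar A$ equal to $S_4 \setminus \{z_0\}$ or $S_4$. By Corollary~\ref{agecoro}, every run has at least $(3^n - 5)/2$ shifts. This event has probability at least $\delta = 1/103!$, and the events for different copies are independent.
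\end{proof}

\section{Hardness}
\label{plssect}

The examples above concern algorithms that move by shifts. We finish by showing that the difficulty already lies in the definition of strong irreducibility.

The \textit{odd bisection problem} is the following. Given a graph $H$ on $2m+1$ vertices with integer weights, find a set $C$ of $m+1$ vertices such that removing any one vertex from $C$ does not decrease the weight of its boundary. Manthey, Morawietz, van Rhijn and Sommer proved that this problem, which they call \textsc{Odd Min Bisection/Flip}, is PLS-complete~\cite[Theorem 3]{mmrs}. We combine their theorem with the standard device of adding a heavy complete graph.

\begin{Thm}
\label{plsthm}
Finding a strongly irreducible ordering of a graph whose weights are given in binary is PLS-complete. For each fixed $\eta > 0$, this remains true for complete graphs in which any two weights are within a factor $1 + \eta$.
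\end{Thm}

\begin{proof}
Read the width as an integer in base $W + 1$, where $W$ is the total weight. Shifts can be found in polynomial time and each one lowers this integer, so the problem is in PLS.

Given $H$, let $\omega$ be the sum of the absolute values of its weights. Form $G$ by adding an integer $K > \omega$ to the weight of every pair of vertices, with $K$ large enough to meet the condition on $\eta$. If $|A| \leq m$ and $v \in A$, then $\gamma_A(v) \geq 2K - \omega > 0$. So in every ordering of $G$, the sequence $b_i$ increases strictly up to $b_m$ and, by symmetry, decreases strictly from $b_{m+1}$.

Take a strongly irreducible ordering and reverse it if necessary so that $b_m \geq b_{m+1}$. Then a maximal flat begins at $m$, and every $x \in A_m$ has positive gain. By Corollary~\ref{peakcoro}, swapping $x$ with $v_{m+1}$ does not lower the boundary of $A_m$. That is,
$$|\partial(A_{m+1} \setminus \{x\})| \geq b_m \geq |\partial A_{m+1}|.$$
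This also holds for $x = v_{m+1}$. On sets of size $m$ or $m+1$, the boundaries in $G$ and in $H$ differ by the constant $Km(m+1)$. Therefore $C = A_{m+1}$ solves the odd bisection problem for $H$.
\end{proof}

The graphs in this reduction are dense. We do not know whether the problem remains PLS-complete when the degree is bounded.

\end{document}
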